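# Clustering via Matrix Squaring: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou and Woodruff proposed clustering a graph by comparing the rows of its squared adjacency matrix. Their main theorem says that this recovers most of a planted partition once the probability gap is of order $n^{-1/4}$. We give a short proof that uses only the variance of a sum of indicators and Markov's inequality. It holds for every $n$ and attains the stated constant, which the original argument misses by a factor of $2^{1/4}$.

## 1. INTRODUCTION

Suppose that the nodes of a graph fall into hidden groups, with edges more likely inside a group than between groups. A single edge says little about the groups of its endpoints. The number of walks of length two from a node to every other node says much more, and one matrix multiplication computes all of these counts. Zhou and Woodruff [10] showed that comparing the resulting vectors is enough to cluster most nodes.

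Most of the work in their proof is an exact expansion of the mean squared error of a row. This expansion can be avoided. Each entry of the squared matrix is a sum of indicators, at most two of which are dependent, so its variance can be bounded at once.

Section 2 recalls the algorithm. Section 3 describes the model, earlier work, and the theorem. Section 4 contains the proofs, and Section 5 poses a question.

## 2. THE MATRIX POWERING ALGORITHM

We write $M_i$ for row $i$ of a matrix $M$, $M_i^2$ for row $i$ of $M^2$, and $\|\cdot\|$ for the Euclidean norm. With exponent $t=2$, the algorithm of [10] is as follows.

**Algorithm.** Given a symmetric matrix $\hat A$:

1. Choose a threshold $\epsilon$.
2. Form $Y=\hat A^2$.
3. Declare nodes $i$ and $j$ to be together if $\|Y_i-Y_j\|^2<\epsilon$, and apart otherwise.

As in the analysis of [10], the algorithm *correctly clusters $1-\delta$ of the rows* if there is a set of at least $(1-\delta)n$ nodes on which every pairwise decision is right.

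## 3. THE PLANTED PARTITIONS MODEL

The $n$ nodes are split into $k\ge2$ clusters, and $\Psi(i)$ denotes the cluster containing $i$. Fix $0\le p<q\le1$. Set $A_{ij}=q$ if $\Psi(i)=\Psi(j)$, and $A_{ij}=p$ otherwise. The input $\hat A$ is symmetric, and its entries $\hat A_{ij}$ with $i\le j$ are independent Bernoulli variables with means $A_{ij}$. Following [10], we prove the main theorem for clusters of equal size $s=n/k$ and treat unequal sizes afterwards.

### 3.1 Related Work

McSherry [8] recovers planted partitions at smaller gaps by spectral projection. Chen and Xu [2] threshold individual common-neighbor counts, an approach that goes back to Dyer and Frieze [3]. Mukherjee and Zhang [9] compare rows of a logarithmic power of a centered adjacency matrix, and Li, Peng, and Zhu [6] also use smaller powers. These results concern other algorithms and give exact recovery under conditions with logarithmic factors. The only earlier proof we know of the theorem below is that of [10].

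From that proof we keep the plan of calling a row good when it lies near a fixed center, and of counting bad rows by Markov's inequality. Treating the entries of a squared random matrix as sums of independent terms, with a bias on the diagonal, is a familiar device; see Rohe, Chatterjee, and Yu [4] and Lei and Lin [5]. Shifting the center before applying Markov's inequality is the idea behind the usual proof of Cantelli's inequality [1] and its multivariate version [7].

### 3.2 Our Contribution

We prove the main theorem of [10] with no added hypothesis.

**Theorem.** *Let $0<\delta<1$ and suppose that*

$$q-p>\frac{2\sqrt q\,(k^3/\delta)^{1/4}}{n^{1/4}}. \tag{1}$$

*Then, with probability at least $1/2$, the algorithm with $t=2$ and a suitable threshold correctly clusters $1-\delta$ of the rows.*

A one-line identity replaces the block multiplication lemma and the induction of [10], and a short variance bound replaces its appendix.

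We also close two small gaps. First, the error bound in [10] is established only for sufficiently large $n$. Second, the criterion in its Section 4.1 needs the squared error of a good row to be below $\epsilon/4$, while the final step checks only $\epsilon/2$. That argument therefore gives (1) with $2^{5/4}$ in place of $2$. We recover the constant $2$ by moving the centers and adjusting the threshold. If $2^{5/4}$ is acceptable, neither change is needed, even for unequal clusters (Section 4.2).

## 4. PERFORMANCE GUARANTEES

### 4.1 Proof of Main Theorem

Let $e_i$ be the $i$th unit vector and $\mathbf 1_C$ the indicator vector of a set $C$. Put

$$\lambda=s(q-p),\qquad d=\sum_l A_{il},\qquad \alpha=\sum_l (A_{il})^2 .$$

The two sums do not depend on $i$. We first compute the separation between clusters, and then bound the noise.

**LEMMA 1.** *If $i$ and $j$ lie in clusters $C$ and $C'$, then $A_i^2-A_j^2=(\lambda^2/s)(\mathbf 1_C-\mathbf 1_{C'})$.*

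PROOF. We have $A_i-A_j=(\lambda/s)(\mathbf 1_C-\mathbf 1_{C'})$ and $(\mathbf 1_C-\mathbf 1_{C'})A=\lambda(\mathbf 1_C-\mathbf 1_{C'})$. $\square$

**LEMMA 2.** *For every $i$,*

$$\mathbf EY_i=A_i^2+(d-\alpha)e_i \qquad\text{and}\qquad \mathbf E\|Y_i-\mathbf EY_i\|^2\le d^2-\alpha^2+3d .$$

PROOF. The diagonal entry $Y_{ii}=\sum_l\hat A_{il}$ has mean $d$ and variance at most $d$, whereas $(A^2)_{ii}=\alpha$.

For $m\ne i$, the entry $Y_{im}=\sum_l\hat A_{il}\hat A_{lm}$ is a sum of indicators with means $A_{il}A_{lm}$, so its mean is $(A^2)_{im}$. Only the terms $l=i$ and $l=m$ share an edge. Both are at most $\hat A_{im}$, so their covariance is at most $A_{im}$. Hence

$$\sum_m\operatorname{Var}Y_{im}\le d+2\sum_m A_{im}+\sum_{l,m}\big(A_{il}A_{lm}-(A_{il}A_{lm})^2\big). \tag{2}$$

The right side equals $3d+d^2-\alpha^2$. $\square$

Now write $N=nq$ and $S=\lambda^4/s=(q-p)^4s^3$. Raised to the fourth power, condition (1) reads

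$$\delta S>16N^2. \tag{3}$$

The large diagonal entries of $Y$ push apart even rows of the same cluster. To make room for them, we move the centers of different clusters slightly away from one another.

**THEOREM 3.** *Assume (1). Let $R=(S+N^2)/8$ and $\epsilon=4R+2d^2$. The algorithm correctly clusters $1-\delta$ of the rows with probability at least $1-8N^2/(\delta S)>1/2$.*

PROOF. Let $\gamma=N^2/\lambda^2$, and define the center, error, and score of row $i$ by

$$c_i=A_i^2+\gamma\mathbf 1_{\Psi(i)}+d\,e_i,\qquad z_i=Y_i-c_i,\qquad \Phi_i=\|z_i\|^2+d\,|Y_{ii}-d| .$$

Call row $i$ *good* if $\Phi_i<R$.

*Most rows are good.* By Lemma 2, $c_i-\mathbf EY_i=\alpha e_i+\gamma\mathbf 1_{\Psi(i)}$, which has squared norm $\alpha^2+2\alpha\gamma+s\gamma^2$. Adding the variance bound, and using $\alpha\le d$ and $\mathbf E|Y_{ii}-d|\le\sqrt d$, we get

$$\mathbf E\Phi_i\le d\,\big(d+3+2\gamma+\sqrt d\,\big)+s\gamma^2 .$$

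Note that $\lambda\le s$ and $\lambda\le(n-s)(q-p)=N-d$. So (3) gives $\lambda^3>16N^2$, and hence $\lambda>16$, $\gamma<\lambda/16$, and $\sqrt d<\lambda/4$. The parenthesis is therefore at most $d+\lambda\le N$, and

$$\mathbf E\Phi_i\le N^2+N^4/S=8RN^2/S .$$

If more than $\delta n$ rows are bad, then $\sum_i\Phi_i\ge\delta nR$. By Markov's inequality, this has probability at most $8N^2/(\delta S)$. It remains to check the decision on two distinct good rows $i$ and $j$.

*Same cluster.* Here $z_i-z_j=Y_i-Y_j-d(e_i-e_j)$. Expanding the square and using $Y_{ij}\ge0$,

$$\begin{aligned}
\|Y_i-Y_j\|^2&=\|z_i-z_j\|^2+2d\,(Y_{ii}+Y_{jj}-2Y_{ij})-2d^2\\
&\le2\Phi_i+2\Phi_j+2d^2<\epsilon .
\end{aligned}$$

*Different clusters.* By Lemma 1,

$$c_i-c_j=(\lambda^2/s+\gamma)(\mathbf 1_{\Psi(i)}-\mathbf 1_{\Psi(j)})+d(e_i-e_j).$$

The two summands have nonnegative inner product, and $d\le N$, so

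$$\|c_i-c_j\|^2\ge2s(\lambda^2/s+\gamma)^2+2d^2\ge2S+4N^2+2d^2\ge16R+4d^2 .$$

Since $\|z_i-z_j\|^2<4R$, it follows that

$$\|Y_i-Y_j\|^2\ge\tfrac12\|c_i-c_j\|^2-\|z_i-z_j\|^2>4R+2d^2=\epsilon .\qquad\square$$

### 4.2 Blocks of Different Sizes

The main theorem is now proved. The same variance bound also gives the extension to unequal clusters in [10], with the original threshold.

**THEOREM 4.** *Let the clusters have arbitrary sizes, let $s$ be the smallest size, and define $\lambda$, $N$, $S$ as before. Suppose that $0<\delta<1$ and $\delta S>32N^2$. Then the algorithm with $\epsilon=S/2$ correctly clusters $1-\delta$ of the rows with probability greater than $1/2$.*

PROOF. Let $d$ be the largest row sum of $A$. As before, $16<\lambda\le N-d$. Inequality (2) still holds, and $\mathbf EY_i$ differs from $A_i^2$ only in coordinate $i$, by at most $d$. Thus

$$\mathbf E\|Y_i-A_i^2\|^2\le2d^2+3d\le2N^2 .$$

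Apply Markov's inequality to the sum of these squared errors. Except with probability at most $16N^2/(\delta S)<1/2$, at least $(1-\delta)n$ rows satisfy $\|Y_i-A_i^2\|<\sqrt\epsilon/2$.

Within a cluster, the rows of $A^2$ coincide. For $i\in C$ and $j\in C'\ne C$, the vector $A_i^2-A_j^2$ equals $(q-p)(q|C|-p|C'|)$ on $C$ and $(q-p)(p|C|-q|C'|)$ on $C'$. These values differ by at least $2s(q-p)^2$. Pair $s$ coordinates of $C$ with $s$ coordinates of $C'$ and use $x^2+y^2\ge(x-y)^2/2$. This gives $\|A_i^2-A_j^2\|^2\ge2S=4\epsilon$. The triangle inequality now settles both cases. $\square$

When the smallest cluster is a constant fraction of $n$ and $\delta$ is fixed, a gap of order $n^{-1/4}$ again suffices.

## 5. FUTURE DIRECTIONS

The threshold in Theorem 3 uses $p$ and $q$ separately. The threshold in Theorem 4 needs only their difference and the smallest cluster size, at the cost of a factor $2^{1/4}$ in the gap. It would be interesting to find an equally short proof that has both advantages.
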